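# Optimal Dynamic Treatments that Forget the Past: Learning and Root-n Inference at Almost Every Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a sequentially randomized trial with $K$ binary treatments, and the best dynamic treatment whose $j$-th decision uses only the earlier treatments and a chosen summary $V(j)$ of the covariates. Nonparametric theory for this rule rests on backward induction. It therefore needs either nested summaries, whose dimension grows with $K$, or a Markov assumption. We remove both requirements and allow each summary to retain or to discard each earlier one.

Attach a cost to every treatment sequence. For every law with continuous positive densities, and Lebesgue-almost every cost vector, we prove that the nearly optimal rules form an essentially finite-dimensional set. This yields an estimator with expected regret $O(\delta^2)+o(n^{-1/2})$, where $\delta$ is the uniform error of a regression on a single summary. If the law has Hölder smoothness $\beta>s/2$, where $s$ is the largest dimension of one summary, we obtain root-$n$ confidence intervals for the optimal value. No margin, uniqueness or Donsker condition is imposed, and the smoothness requirement does not depend on $K$.

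Root-$n$ estimation at almost every cost is impossible if $\beta<s/2$. It is also impossible, for any finite $\beta$, if two summaries overlap without one containing the other. For two time points this settles every configuration of summaries, apart from the boundary $\beta=s/2$.

## 1 Introduction

In a sequential multiple assignment randomized trial (SMART), subjects are randomized at several time points, and covariates are recorded before each randomization. A main purpose is to learn a good dynamic treatment and to report how good the best one is. The optimal rule based on the whole history is characterized by backward induction (Murphy, 2003; Robins, 2004). Without parametric assumptions, however, it is too high-dimensional to be learned well.

For this reason van der Laan (2013) studied the $V$-optimal rule, which responds at time $j$ only to past treatments and a user-supplied summary $V(j)$. The motivating case is a single biomarker measured at each visit, where one hopes that one-dimensional smoothing suffices for root-$n$ inference. His characterization of this rule (Theorems 5 and 13) requires that $V(j)$ contain $V(j-1)$, or else that the earlier summaries carry no further information about the mean counterfactual outcome. The first option brings back the dimension. The second restricts the distribution of the data, and it is the one used for the biomarker example in his Section 12.1. Inference also needs the regret of the estimated rule to be $o_P(n^{-1/2})$.

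Later work clarified the inferential step. Luedtke and van der Laan (2016a) characterized pathwise differentiability of the optimal value and gave intervals that remain valid when the optimal rule is not unique. Shi, Lu and Song (2020) and Whitehouse et al. (2026) gave alternatives based on subagging and smoothing, and Chen, Chen and Gao (2025) analyzed sieve estimators. These articles concern a single decision, or problems solved by backward induction. They verify their rate conditions through a margin assumption of the kind used in classification (Audibert and Tsybakov, 2007), or through a related assumption on the decision boundary.

When summaries are not nested, the best second decision depends on the first rule, and conversely. This is a team decision problem (Radner, 1962), or a limited memory influence diagram (Lauritzen and Nilsson, 2001). Improving one stage at a time can stop at a poor rule, and finite versions are NP-hard (Tsitsiklis and Athans, 1985). Discretization is consistent (Saldi, Yüksel and Linder, 2017). Sakaguchi (2022) obtains regret $O(n^{-1/2})$ by maximizing jointly over a prespecified VC class, but this regret is relative to the best rule in that class. We know of no result giving regret $o(n^{-1/2})$, or root-$n$ inference, for the unrestricted $V$-optimal rule without nesting or a Markov assumption.

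This article gives such a result. We assume that each later summary either contains or is disjoint from each earlier one. This covers nested summaries, rules that use only the current biomarker, and mixtures of the two. We subtract from the outcome a known cost for the treatment sequence received. The conclusions hold under an explicit condition on the cost vector, and we prove that, for every law, this condition fails only on a set of Lebesgue measure zero. For scalar biomarkers, any Hölder exponent above $1/2$ then gives root-$n$ inference, whatever the number of visits.

The proof combines two observations. First, the optimal value is convex in the costs, and this forces a margin condition on all nearly optimal rules at once. Such a rule is therefore a Lipschitz function of its own Q-functions, up to a small error. Second, changing the rule on a set of measure $r$ changes these Q-functions by $r$ times an element of a fixed compact set. Together these facts show that a bounded number of guesses suffices to halve the distance to any optimal rule. Repeated halving produces a library, from which we select by validated mean outcome, as in van der Laan (2013) and Luedtke and van der Laan (2016b).

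Several ingredients have precedents. Halving by compactness is how attractors are shown to be finite-dimensional (Mallet-Paret, 1976). That perturbed costs separate near ties is familiar from smoothed analysis (Beier and Vöcking, 2006). Equicontinuity was used to obtain $o(n^{-1/2})$ regret over Donsker classes by Luedtke and Chambaz (2020). Our interval is that of Luedtke and van der Laan (2016a); what we supply is a rule that meets its regret condition. The lower bounds use the moment matching of Lepski, Nemirovski and Spokoiny (1999) and a construction in the style of Whitney (1935).

### 1.1 Organization of article

Section 2 formulates the problem. Section 3 defines regular costs and shows that almost every cost is regular. Section 4 develops backward induction relative to a reference rule and proves the key stability lemma. Section 5 constructs the estimator and proves finite dimensionality and the regret bound. Section 6 gives inference, with the main conclusion in Corollary 1. Section 7 states the impossibility results and completes the two time-point case. Section 8 concludes. The Appendix proves the lower bounds.

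## 2 Formulation of the estimation problem

We observe $n$ i.i.d. copies of
$$O=(L(1),A(1),\dots,L(K),A(K),Y)\sim P_0,$$
with $A(j)\in\{0,1\}$ and $Y\in[0,1]$. The randomization probabilities are known and bounded away from 0 and 1. Let $g_j$ be the probability, given the past, of the treatment received at time $j$.

Let $X\in[0,1]^S$ be a finite vector of scores computed from the covariates. The summary $V(j)=X_{S_j}$ is available before $A(j)$. The sets $S_j$ are nonempty with union $S$, and $s=\max_j|S_j|$.

For $a\in\{0,1\}^K$ we call $\bar a_j=(a_1,\dots,a_j)$ a history. A rule $d$ consists of Borel maps $d_j(\bar a_{j-1},x_{S_j})\in\{0,1\}$. Put
$$f_j^d(\bar a_j,x)=I\{d_j(\bar a_{j-1},x_{S_j})=a_j\},\qquad F_j^d=\prod_{i\le j}f_i^d .$$
For each $x$, exactly one sequence $a=a^d(x)$ satisfies $F_K^d(a,x)=1$. We use the pseudometric
$$\rho(d,e)=|\{x:a^d(x)\ne a^e(x)\}|,$$
where $|\cdot|$ denotes Lebesgue measure.

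Let $W_a=I(\bar A=a)/(g_1\cdots g_K)$. We use two conditions.

**(C)** There are continuous functions $p_a>0$ and $q_a$ on $[0,1]^S$ such that $E_0W_a\phi(X)=\int\phi p_a$ and $E_0W_aY\phi(X)=\int\phi q_a$ for all bounded $\phi$.

**(N)** For $i<j$, either $S_i\subseteq S_j$ or $S_i\cap S_j=\emptyset$.

Here $p_a$ is the density of $X$ under the static intervention $a$, and $q_a/p_a$ is the corresponding outcome regression. Condition (C) is assumed throughout. It allows treatments to affect later scores and imposes no conditional independence. Condition (N) concerns only the user's choice of summaries.

Let $c_a$ be the known cost of the sequence $a$. The probability of receiving $a$ under $d$ is $\mu_a(d)=\int F_K^d(a,x)p_a(x)dx$. With $w_a=q_a-c_ap_a$, the net value of $d$ is
$$\Psi(d)=E_0Y_d-\sum_ac_a\mu_a(d)=\sum_a\int F_K^d(a,x)w_a(x)\,dx .$$
The target parameter is $\psi=\psi(c)=\sup_d\Psi(d)$. The regret is $R(d)=\psi-\Psi(d)$, and $\mathcal D_\varepsilon=\{d:R(d)\le\varepsilon\}$.

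We have $\Psi(d)=P_0\Gamma_d$ for the bounded function $\Gamma_d=\sum_aW_a(Y-c_a)F_K^d(a,X)$, and (C) gives
$$P_0|\Gamma_d-\Gamma_e|+P_0(\Gamma_d-\Gamma_e)^2\le C\rho(d,e).\tag{1}$$
Constants $C$ may depend on $P_0$, $c$ and the summaries, but not on rules or on the sample size.

### 2.1 What goes wrong without nesting

Let $K=2$. Let $V(1)=y$ and $V(2)=z$ be independent, unaffected by treatment, and uniform on $[-1,1]$ after rescaling. Let all costs lie in $(0,1/128)$, and let the outcome regression be
$$\tfrac12+\tfrac18(2a_2-1)yz+\theta a_1y,\qquad|\theta|\le\tfrac18.\tag{2}$$
Write $\Phi(\theta,c)$ for the optimal value. It is convex and 1-Lipschitz in $\theta$. It is also even, by the reflection $(y,z)\mapsto(-y,-z)$.

Take $\theta=0$. The rule $a_1=I(y>0)$, $a_2=I\{(2a_1-1)z>0\}$ has net value at least $1/2+3/128$. The cheapest constant rule has net value below $1/2$, yet it cannot be improved by changing only one stage.

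Under any rule, splitting on the value of $a_1$ and using $E|z|=1/2$ gives $E(2a_2-1)yz\le|Ea_1y|$. Hence every rule with regret at most $1/128$ at $\theta=0$ has $|Ea_1y|\ge1/8$. Using such rules and their reflections, we obtain
$$\Phi(\theta,c)\ge\Phi(0,c)+|\theta|/8.\tag{3}$$
Thus false local optima and the failure of pathwise differentiability persist on an open set of costs, even for polynomial regressions. The method below has to cope with both.

## 3 Almost every cost is regular

Call $c$ **regular** if there are numbers $\mu_a^*$ and $M<\infty$ such that, for all rules $d$ and all $a$,
$$|\mu_a(d)-\mu_a^*|\le M\sqrt{R(d)},\qquad\text{and}\qquad \mu_a(d)\le MR(d)\ \text{ if }\mu_a^*=0.\tag{4}$$
This says that nearly optimal rules use each sequence about equally often. They may still give it to entirely different subjects.

**Theorem 1.** *For every $P_0$ and every choice of summaries, Lebesgue-almost every $c\in\mathbb R^{2^K}$ is regular.*

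**Proof.** Fix $a$ and all other costs, and let $\phi(t)$ be the optimal value when $c_a=t$. This function is convex, nonincreasing and 1-Lipschitz. Its right derivative is monotone, hence differentiable at almost every $t$. At such a point put $\mu_a^*=-\phi'(t)$. There is $M'<\infty$ with
$$\phi(t+u)\le\phi(t)-u\mu_a^*+M'u^2\quad\text{for all }u.$$
For each rule, $\phi(t+u)\ge\phi(t)-R(d)-u\mu_a(d)$. Combining these inequalities and optimizing over $u$ gives $|\mu_a(d)-\mu_a^*|\le2\sqrt{M'R(d)}$.

If $\mu_a^*=0$, then $t$ minimizes $\phi$. Unless $t$ is the left endpoint of the interval of minimizers, $\phi(t-u)=\phi(t)$ for some $u>0$. This gives $u\mu_a(d)\le R(d)$.

The excluded cost vectors form a Borel set whose sections in direction $a$ are null. Apply Fubini's theorem and take the union over $a$. □

Regularity is the only property of $c$ that we use. The results therefore cover the ordinary mean outcome whenever $c=0$ is regular. Moreover, an arbitrarily small random perturbation of any cost vector, drawn from a density, is regular with probability one.

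## 4 Backward induction relative to a reference rule

In Sections 4 and 5 we assume (N) and fix a regular $c$. Adding a constant to all costs changes no regret, so we take $c_a\le0$. Then $w_a\ge0$.

Let $\mathcal A=\{a:\mu_a^*>0\}$. A history is **active** if it extends to a member of $\mathcal A$. By (4) and (C), there are $\kappa>0$ and $\varepsilon_0\in(0,1]$ such that, for $d\in\mathcal D_\varepsilon$ with $\varepsilon\le\varepsilon_0$,
$$\int F_j^d(\bar a_j,x)dx\ge\kappa\ \text{ if $\bar a_j$ is active},\qquad\int F_j^d(\bar a_j,x)dx\le C\varepsilon\ \text{ otherwise}.\tag{5}$$

### 4.1 The recursion

Put $S_{K+1}=S$. For $j\le K$ let
$$j^+=\min\{k>j:S_k\supseteq S_j\}.$$
We call $j$ **terminal** if $j^+=K+1$. The stages $j^+,j^{++},\dots$ that do not exceed $K$ are the **followers** of $j$.

With $k=j^+$, define
$$G_j^d=\prod_{i<j:\ S_i\subseteq S_j}f_i^d,\qquad H_j^d=\prod_{i<k:\ S_i\subseteq S_k\setminus S_j}f_i^d,$$
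and set $G_{K+1}^d=F_K^d$. If $i<k$ and $S_i$ meets $S_j$, then (N) and the minimality of $k$ imply $i\le j$ and $S_i\subseteq S_j$. Therefore
$$G_k^d=G_j^d\,f_j^d\,H_j^d.\tag{6}$$

Write $x_{S_k}=(v,z)$ with $v=x_{S_j}$. For a function $U(\bar a_{k-1},x_{S_k})$ let
$$T_j^dU(\bar a_j,v)=\sum_{a_{j+1},\dots,a_{k-1}}\int H_j^d(\bar a_{k-1},z)\,U(\bar a_{k-1},v,z)\,dz .$$
This operator is positive. It multiplies supremum norms and moduli of continuity by at most $2^K$. Starting from $U_{K+1}^d(a,x)=w_a(x)I(a\in\mathcal A)$, define
$$Q_j^d=T_j^dU_{j^+}^d,\qquad U_j^d(\bar a_{j-1},v)=\max_{a_j}Q_j^d(\bar a_j,v).\tag{7}$$

In words, the followers of $j$ are optimized, while stages with summaries disjoint from $V(j)$ use the reference rule $d$. Only these disjoint stages of $d$ enter $Q_j^d$. For nested summaries there are none, and (7) is ordinary backward induction, weighted by densities. The functions in (7) vanish at inactive histories. They are bounded and equicontinuous, uniformly in $d$.

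Let $\bar Q_j^d$ and $\bar U_j^d$ be defined by the same recursion, with the maximum replaced by evaluation at $a_j=d_j(\bar a_{j-1},v)$. They also vanish at inactive histories. Furthermore $\bar Q_j^d\le Q_j^d$, and $\bar Q_j^d$ does not involve $d_j$.

Let $\Psi_{\mathcal A}(d)=\sum_{a\in\mathcal A}\int F_K^dw_a$. Repeated use of (6) along the followers of $j$ gives, for every $j$,
$$\Psi_{\mathcal A}(d)=\sum_{\bar a_{j-1}}\int G_j^d(\bar a_{j-1},v)\,\bar Q_j^d\big(\bar a_{j-1},d_j(\bar a_{j-1},v),v\big)\,dv.\tag{8}$$
We have $\Psi_{\mathcal A}\le\Psi$ because $w_a\ge0$. By (4), $\Psi_{\mathcal A}(d)\ge\psi-C\varepsilon$ for $d\in\mathcal D_\varepsilon$.

### 4.2 Dependence of the Q-functions on the rule

**Lemma 1.** *Let $d\in\mathcal D_{\varepsilon_0}$ and let $e$ be any rule. If $U$ vanishes at inactive histories, then the supremum norm and the modulus of continuity of $(T_j^d-T_j^e)U$ are at most $C\rho(d,e)$ times those of $U$.*

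**Proof.** Let $k=j^+$ and fix an active $\bar a_{k-1}$. It suffices to prove that $\int|H_j^d-H_j^e|dz\le C\rho$, where $\rho=\rho(d,e)$.

By (N) and the argument for (6), each $S_i$ with $i<k$ is contained in or disjoint from $S_k\setminus S_j$. The set $\{F_{k-1}^d=1\}$ is therefore a product $B\times B'$ with $B=\{H_j^d=1\}$. Likewise $\{F_{k-1}^e=1\}=E\times E'$ with $E=\{H_j^e=1\}$. Their symmetric difference has measure at most $\rho$, so
$$|B\setminus E|\,|B'|+|E\setminus B|\,|E'|\le\rho .$$
By (5), $|B'|\ge\kappa$ and $|E'|\ge\kappa-\rho$. Hence $|B\triangle E|\le2\rho/\kappa$ when $\rho\le\kappa/2$. For larger $\rho$ this bound is trivial. □

### 4.3 Dependence of the rule on the Q-functions

Call $e$ **$t$-greedy** for $Q^d$ if, for all $j$, $\bar a_{j-1}$ and $v$,
$$Q_j^d\big(\bar a_{j-1},e_j(\bar a_{j-1},v),v\big)\ge U_j^d(\bar a_{j-1},v)-t .$$

**Lemma 2.** *Let $d\in\mathcal D_\varepsilon$ with $0\le\varepsilon\le\varepsilon_0$, and let $t>0$ satisfy $t\ge\sqrt\varepsilon$. If $e$ is $t$-greedy for $Q^d$, then*
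$$\rho(d,e)\le Ct,\qquad R(e)\le Ct^2.$$

**Proof.** Let $\Delta_j=Q_j^d(\cdot,1,\cdot)-Q_j^d(\cdot,0,\cdot)$ be the blip function at stage $j$.

*Step 1: $d$ nearly follows the sign of its blip.* Fix $j$. For a stage-$j$ rule $u$, let $d[u]$ use $u$ at stage $j$, a maximizer of $Q_k^d$ at each follower $k$, and $d$ elsewhere. All modified stages have summaries containing $S_j$. Hence the operators $T_k^d$, for $k$ equal to $j$ or to a follower, are unchanged. It follows that $\bar Q_j^{d[u]}=Q_j^d$. Also $G_j^{d[u]}=G_j^d$.

Let $u^*=I(\Delta_j>0)$. By (8),
$$\psi\ge\Psi_{\mathcal A}(d[u^*])\ge\Psi_{\mathcal A}(d[d_j])\ge\Psi_{\mathcal A}(d)\ge\psi-C\varepsilon.$$
Consequently
$$\sum_{\bar a_{j-1}}\int G_j^d\,|\Delta_j|\,I(d_j\ne u^*)\,dv\le C\varepsilon.\tag{9}$$

*Step 2: the blip satisfies a margin condition.* Fix an active $\bar a=\bar a_{j-1}$ and put
$$B=\{v:G_j^d(\bar a,v)=1,\ |\Delta_j(\bar a,v)|\le t\}.$$
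For $b=0,1$, let $u^b$ equal $b$ on $\{\bar a\}\times B$ and $u^*$ elsewhere. By (8) and Step 1,
$$R(d[u^b])\le C\varepsilon+t|B|.$$

The rules $d[u^0]$ and $d[u^1]$ assign the same sequence to $x$, unless $F_{j-1}^d(\bar a,x)=1$ and $x_{S_j}\in B$. By (N), the set $\{F_{j-1}^d=1\}$ is a product $\{G_j^d=1\}\times B'$, and $|B'|\ge\kappa$ by (5). So the two rules differ exactly on $B\times B'$, where only $d[u^1]$ produces the history $(\bar a,1)$. Their probabilities of producing this history therefore differ by at least $\kappa|B|\min_{a,x}p_a(x)$.

Regularity (4) now gives $|B|\le C\sqrt{\varepsilon+t|B|}$. Since $\varepsilon\le t^2$, we conclude that
$$|B|\le Ct.\tag{10}$$

*Step 3: distance.* Let $E_j$ be the set of pairs $(\bar a_{j-1},v)$ with $\bar a_{j-1}$ active, $G_j^d=1$ and $e_j\ne d_j$. Where $|\Delta_j|>t$ we have $e_j=u^*$. By (9) and (10), $E_j$ has measure at most $Ct+C\varepsilon/t\le Ct$.

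Consider the hybrid rules $e^{(j)}=(d_1,\dots,d_j,e_{j+1},\dots,e_K)$ for $0\le j\le K$. Suppose that $e^{(j)}$ and $d$ first assign different treatments to $x$ at stage $i$. Then their common history is inactive, or $(\bar a_{i-1},x_{S_i})\in E_i$. Using (5),
$$\rho(d,e^{(j)})\le Ct.\tag{11}$$
The case $j=0$ is the first claim.

*Step 4: value.* Fix $j$, and write $\bar Q_k,\bar U_k$ for the evaluation functions of $e^{(j)}$. For $k$ equal to $j$ or to a follower, Lemma 1 and (11) give
$$\|\bar Q_k-Q_k^d\|_\infty\le2^K\|\bar U_{k^+}-U_{k^+}^d\|_\infty+Ct.$$
At a follower $k$ the hybrid uses $e_k$, so $\|\bar U_k-U_k^d\|_\infty\le\|\bar Q_k-Q_k^d\|_\infty+t$. Downward induction yields $\|\bar Q_j-Q_j^d\|_\infty\le Ct$.

The rules $e^{(j-1)}$ and $e^{(j)}$ differ only at stage $j$. By (8),
$$\Psi_{\mathcal A}(e^{(j-1)})-\Psi_{\mathcal A}(e^{(j)})=\sum_{\bar a_{j-1}}\int G_j^d\,\{\bar Q_j(\bar a_{j-1},e_j,v)-\bar Q_j(\bar a_{j-1},d_j,v)\}\,dv .$$
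The integrand vanishes outside $E_j$. On $E_j$ it is at least $-Ct$, because $e$ is $t$-greedy. The difference is thus at least $-Ct^2$. Summing over $j$,
$$\Psi(e)\ge\Psi_{\mathcal A}(e)\ge\Psi_{\mathcal A}(d)-Ct^2\ge\psi-Ct^2.\qquad\square$$

## 5 Data adaptive estimation of the V-optimal rule

The law $P_0$ enters (7) only at the terminal stages. For a terminal $j$, a rule $e$ and a history $\bar a_j$, define the bounded pseudo-outcome
$$\xi=\sum_{a\in\mathcal A\text{ extending }\bar a_j}W_a(Y-c_a)H_j^e(a,X).$$
Then $E_0\xi\phi(V(j))=\int\phi(v)Q_j^e(\bar a_j,v)dv$. Thus $Q_j^e$ is the regression of $\xi$ on the single summary $V(j)$, multiplied by the density of $V(j)$. We allow any estimator $\hat Q_j^e$ with the following property.

**(R)** There is a sequence $\delta_\nu\to0$ such that, for every fixed $e$ and terminal $j$, the estimator based on $\nu$ observations satisfies $P_0(\|\hat Q_j^e-Q_j^e\|_\infty>\delta_\nu)\le1/\nu$.

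The estimator need not be accurate for all rules simultaneously, and it need not lie in a Donsker class.

### 5.1 Perturbed backward induction

Consider tuples $\phi=(\phi_1,\dots,\phi_K)$ of continuous functions $\phi_j(\bar a_j,x_{S_j})$, with the supremum norm. Fix a dense sequence $\phi^1,\phi^2,\dots$, for example the tuples of polynomials with rational coefficients.

Given a rule $e$, a scale $r>0$ and an index $i$, compute backwards
$$\tilde Q_j=\begin{cases}\hat Q_j^e+r\phi_j^i,&j\text{ terminal},\\ T_j^e\tilde U_{j^+}+r\phi_j^i,&\text{otherwise},\end{cases}\qquad\tilde U_j=\max_{a_j}\tilde Q_j .$$
The **$i$-th child** of $e$ at scale $r$ is the rule that maximizes $\tilde Q_j$ at every stage, with ties resolved to 0.

**Lemma 3.** *There are constants $N_0$ and $C_0\ge2$ with the following property. Let $d\in\mathcal D_\varepsilon$ with $\varepsilon\le\varepsilon_0$, and let $\rho(d,e)\le r$. Suppose that $\|\hat Q_j^e-Q_j^e\|_\infty\le\delta$ at all terminal stages and that $r\ge C_0(\delta+\sqrt\varepsilon)$. Then one of the first $N_0$ children $e'$ of $e$ at scale $r$ satisfies*
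$$\rho(d,e')\le r/2,\qquad R(e')\le Cr^2.$$

**Proof.** Put $\zeta_j=r^{-1}(T_j^d-T_j^e)U_{j^+}^d$. By Lemma 1, the tuples $\zeta$ arising from all admissible $d,e,r$ form a bounded equicontinuous family. By the Arzelà–Ascoli theorem, for each $\eta>0$ there is an $N_0$ such that every such tuple is within $\eta$ of some $\phi^i$ with $i\le N_0$.

Use this index $i$. We have $Q_j^d=T_j^eU_{j^+}^d+r\zeta_j$, and $T_j^eU_{j^+}^d=Q_j^e$ at terminal stages. Downward induction therefore gives
$$\max_j\|\tilde Q_j-Q_j^d\|_\infty\le C(\delta+\eta r).$$
The child is thus $t$-greedy for $Q^d$, with $t=2C(\delta+\eta r)+\sqrt\varepsilon$. By Lemma 2,
$$\rho(d,e')\le C_1(\delta+\eta r+\sqrt\varepsilon),\qquad R(e')\le Ct^2,$$
where $C_1\ge1$ does not depend on $\eta$. Take $\eta=1/(4C_1)$ and $C_0=4C_1$. □

The **tree with branching number $N$** has the rule "never treat" at level 0. Each node at level $l$ has as descendants its first $N$ children at scale $2^{-l}$.

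### 5.2 Finite dimensionality of the nearly optimal rules

**Theorem 2.** *Assume (C) and (N), and let $c$ be regular. There is $\alpha<\infty$ such that $\mathcal D_\varepsilon$ is covered by $Cr^{-\alpha}$ balls of $\rho$-radius $r$, whenever $\varepsilon\le\varepsilon_0$, $0<r\le1$ and $r\ge C_0\sqrt\varepsilon$. Moreover, $\mathcal D_0$ is nonempty and compact, and*
$$\sup_{d\in\mathcal D_\varepsilon}\rho(d,\mathcal D_0)\to0\quad\text{as }\varepsilon\to0.\tag{12}$$

**Proof.** Grow the tree with $N=N_0$ and the exact functions $\hat Q_j^e=Q_j^e$. Let $l=\lceil\log_2(1/r)\rceil$. Since $\rho\le1$, applying Lemma 3 $l$ times shows that every $d\in\mathcal D_\varepsilon$ is within $2^{-l}\le r$ of a node at level $l$. There are $N_0^l$ such nodes, so we can take $\alpha=\log_2N_0$.

Now let $R(d^k)\to0$. By the covering bound, this sequence is totally bounded. Pass to a subsequence with $\sum_k\rho(d^k,d^{k+1})<\infty$. By the Borel–Cantelli lemma, $a^{d^k}(x)$ is eventually constant for almost every $x$. The rule $d_j=\limsup_kd_j^k$ assigns this limiting sequence, so $\rho(d^k,d)\to0$. By (1), $d$ is optimal. This proves the remaining claims. □

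### 5.3 Selection based on the mean outcome

Let $\ell_n=\lceil\log_2n\rceil$. Form $\ell_n$ training folds of size $\nu=\lfloor n/(2\ell_n)\rfloor$, and keep the remaining observations for validation.

Since $\mathcal A$ is unknown, we try every nonempty subset of $\{0,1\}^K$ in its place. For each subset, grow the tree to depth $\ell_n$ with branching number $N_n$. The regressions for nodes at level $l$ use fold $l+1$. Let $\mathcal L_n$ be the library of all nodes of these trees. The estimator $d_n$ maximizes the validation mean of $\Gamma_d$ over $\mathcal L_n$.

**Theorem 3.** *Assume (C), (N) and (R), and let $c$ be regular. If $N_0\le N_n\le n$ for all large $n$, then*
$$E_0R(d_n)=O(\delta_\nu^2)+o(n^{-1/2}).$$

Any choice $N_n\le n$ with $N_n\to\infty$ works for all such laws and costs. A fixed $N_n\ge N_0$ gives a library of polynomial size.

**Proof.** Put $\delta=\delta_\nu+1/n$.

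*The library approximates each optimal rule.* Fix $d\in\mathcal D_0$. Let $l^*$ be the first level with $2^{-l^*}<C_0\delta$. For large $n$ we have $1\le l^*\le\ell_n$. In the tree for the true $\mathcal A$, start at the root and repeatedly move to the first child satisfying the conclusion of Lemma 3.

The node reached at level $l$ depends only on the first $l$ folds, so (R) applies to it conditionally. Hence, with probability at least $1-K\ell_n/\nu$, the path reaches level $l^*$. It then ends at a rule $e$ with
$$\rho(d,e)\le C\delta,\qquad R(e)\le C\delta^2.\tag{13}$$

Fix a small $\eta>0$ and a finite $\eta$-net of $\mathcal D_0$. Outside an event of probability $O(\log^2n/n)$, the library contains rules $e^1,\dots,e^J$ satisfying (13) for the respective points of this net.

*The selected rule is near one of these.* We have $\log|\mathcal L_n|=O(\log^2n)$. By Hoeffding's inequality, with probability $1-O(1/n)$ all validation means are within $n^{-1/4}/2$ of their expectations. On both events, $d_n$ and the $e^i$ belong to
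$$\mathcal T=\mathcal L_n\cap\mathcal D_{\varepsilon_n},\qquad\varepsilon_n=C\delta^2+n^{-1/4}.$$
By (12), for large $n$ some $e^i$ satisfies $\rho(d_n,e^i)\le3\eta$. Let $P_n^{\rm v}$ be the empirical distribution of the validation sample. Since $d_n$ maximizes $P_n^{\rm v}\Gamma_d$,
$$R(d_n)\le C\delta^2+\Xi_n,\qquad\Xi_n=\max_{d,e\in\mathcal T:\ \rho(d,e)\le3\eta}|(P_n^{\rm v}-P_0)(\Gamma_d-\Gamma_e)|.$$

*Chaining.* Condition on the training folds, which fixes $\mathcal T$. For $m$ uniformly bounded functions with second moments at most $Cr$, Bernstein's inequality bounds the expected maximal empirical deviation by
$$C\{\sqrt{r\log(2m)/n}+\log(2m)/n\};$$
see van der Vaart and Wellner (1996, Lemmas 2.2.9 and 2.2.10).

By Theorem 2, $\mathcal T$ contains a $2^{-l}$-net of size at most $C2^{\alpha l}$ whenever $2^{-l}\ge2C_0\sqrt{\varepsilon_n}$. Chain through these nets from a radius $2^{-l_0}\asymp\eta$ down to a radius of order $\sqrt{\varepsilon_n}$. This takes $O(\log n)$ steps. For the last link use the bound on $|\mathcal L_n|$. By (1),
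$$E_0\Xi_n\le C\Big\{\sum_{l\ge l_0}\sqrt{\frac{l2^{-l}}n}+\frac{\varepsilon_n^{1/4}\log n}{\sqrt n}+\frac{\log^2n}n\Big\}.$$

The sum is $O(\sqrt{\eta\log(1/\eta)/n})$. For the second term, use $\varepsilon_n^{1/4}\le C\delta^{1/2}+n^{-1/16}$, and Young's inequality $\delta^{1/2}y\le\delta^2+y^{4/3}$ with $y=\log n/\sqrt n$. Regret is bounded, so the exceptional events contribute $o(n^{-1/2})$. Altogether,
$$E_0R(d_n)\le C\delta^2+C\sqrt{\eta\log(1/\eta)/n}+o(n^{-1/2}),$$
with $C$ independent of $\eta$. Let $\eta\to0$. □

### 5.4 Hölder smooth laws

Suppose that all $p_a$ and $q_a$ are Hölder of order $\beta$. At a terminal stage, $Q_j^e$ is an integral of sections of the $w_a$ against bounded weights that do not depend on $v$. It is therefore Hölder of order $\beta$, uniformly in $e$, however irregular $e$ may be.

Let $(b_k)$ be the cellwise Legendre orthonormal basis of the piecewise polynomials of degree $\lceil\beta\rceil$, on a grid of mesh $h\asymp(\log\nu/\nu)^{1/(2\beta+s)}$. With $P_\nu$ the empirical distribution of a fold, take
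$$\hat Q_j^e(\bar a_j,v)=\sum_kP_\nu\{\xi\,b_k(V(j))\}\,b_k(v).$$
The bias is $O(h^\beta)$. By Bernstein's inequality, all coefficients have error $O(\sqrt{\log\nu/\nu})$ with probability at least $1-1/\nu$. At each point a bounded number of the $b_k$ are nonzero, and each is $O(h^{-s/2})$. Thus (R) holds with
$$\delta_\nu=C(\log\nu/\nu)^{\beta/(2\beta+s)}.\tag{14}$$
Since $\nu\asymp n/\log n$, we have $\delta_\nu^2=o(n^{-1/2})$ whenever $\beta>s/2$.

## 6 Statistical inference for the optimal value

By Section 2.1, the optimal value can fail to be pathwise differentiable on an open set of costs. We therefore use the online estimator of Luedtke and van der Laan (2016a). We assume:

**(V)** The conditional variance of $Y$, given all covariates and treatments, is bounded below by a positive constant.

For each $i$, use the first $\lfloor i/2\rfloor$ observations to compute a rule $d^{(i)}$ and functions $m_1,\dots,m_K$. Each $m_j$ is a function of the history before $A(j)$ and is bounded by a fixed constant. The choice $m_j=0$ is allowed. Put $m_{K+1}=Y-c_{\bar A}$ and
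$$D_i(O)=m_1+\sum_{j=1}^K\Pi_j(m_{j+1}-m_j),\qquad\Pi_j=\frac{F_j^{d^{(i)}}(\bar A(j),X)}{g_1\cdots g_j}.$$
Let $\hat\sigma_i^2$ be $1/i$ plus the sample variance of $D_i$ over the other observations preceding $O_i$. Arbitrary fixed choices can be made for the first few $i$. Define
$$\psi_n=\frac{\sum_{i\le n}\hat\sigma_i^{-1}D_i(O_i)}{\sum_{i\le n}\hat\sigma_i^{-1}},\qquad\bar\sigma_n=\frac n{\sum_{i\le n}\hat\sigma_i^{-1}}.$$

**Theorem 4.** *Assume (V), and suppose that $E_0R(d^{(i)})=o(i^{-1/2})$. Then $\bar\sigma_n$ is bounded and*
$$\sqrt n(\psi_n-\psi)/\bar\sigma_n\Rightarrow N(0,1).$$

*Suppose in addition that (N) holds, $c$ is regular, and the optimal rule $d_0$ is unique up to $\rho$-distance zero. Then $\psi$ is pathwise differentiable, and its canonical gradient is the efficient influence curve $D^*$ of $\Psi(d_0)$ with $d_0$ treated as known. If each $m_j$ converges in $L^2(P_0)$, in probability, to the conditional mean net outcome under $d_0$, then $\psi_n$ is asymptotically linear with influence curve $D^*$.*

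**Proof.** Set $\Pi_0=1$. Then
$$D_i=\Pi_Km_{K+1}+\sum_{j\le K}(\Pi_{j-1}-\Pi_j)m_j .$$
Each term in the sum has mean zero, so $P_0D_i=\Psi(d^{(i)})$. The variance $\sigma_i^2$ of $D_i$ is bounded above. It is bounded below by (V), since $P_0\Pi_K^2\ge1$. Hoeffding's inequality and the Borel–Cantelli lemma give $\hat\sigma_i/\sigma_i\to1$ almost surely. In particular, $\sup_i\hat\sigma_i^{-1}<\infty$ almost surely.

Now write
$$\frac{\sqrt n(\psi_n-\psi)}{\bar\sigma_n}=\frac1{\sqrt n}\sum_{i\le n}\frac{D_i(O_i)-P_0D_i}{\hat\sigma_i}-\frac1{\sqrt n}\sum_{i\le n}\frac{R(d^{(i)})}{\hat\sigma_i}.$$
The last term is $o_P(1)$, because $\sum_{i\le n}E_0R(d^{(i)})=o(\sqrt n)$. The first term is a martingale whose predictable variation tends to 1, and it satisfies the conditional Lindeberg condition. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) proves the first claim.

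For the second claim, let $P_t$ multiply the conditional densities of the covariates and the outcome by $1+t\times(\text{a bounded score})$. By (1),
$$0\le\psi(P_t)-P_t\Gamma_{d_0}\le\sup_d\{C|t|\rho(d,d_0)-R(d)\}.$$
Only rules with regret at most $C|t|$ matter in this supremum, so it is $o(|t|)$ by (12). Thus $\psi$ and $\Psi(d_0)$ have the same pathwise derivative.

The efficient influence curve of $\Psi(d_0)$ is $D^*=D_0-\psi$, where $D_0$ is the function above evaluated at $d_0$ and the true regressions (Bang and Robins, 2005). By (12) and consistency of the $m_j$, we have $P_0(D_i-D_0)^2\to0$ and $\hat\sigma_i^2\to\sigma^2=P_0D^{*2}$ in probability, and by boundedness also in mean. The difference between the martingale above and $n^{-1/2}\sum_iD^*(O_i)/\sigma$ therefore has predictable variation $o_P(1)$. Since $\bar\sigma_n\to\sigma$ in probability, asymptotic linearity follows. □

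Theorems 1, 3 and 4, together with (14), give the main result.

**Corollary 1.** *Assume (C), (N) and (V), and let the $p_a$ and $q_a$ be Hölder of order $\beta>s/2$. Use the regressions of Section 5.4 and any $N_n\to\infty$ with $N_n\le n$. Then, for every regular cost vector, and hence for Lebesgue-almost every cost vector,*
$$E_0R(d_n)=o(n^{-1/2}),\qquad P_0\big(\psi\in\psi_n\pm z_{0.975}\,\bar\sigma_n/\sqrt n\big)\to0.95 .$$

For example, suppose that one biomarker is measured at each of $K$ visits and that each decision uses its current value. Then $s=1$, and $\beta>1/2$ suffices. If the summaries are instead made nested, then $s=K$, and Theorem 5 below shows that $\beta\ge K/2$ becomes necessary.

## 7 Necessity of the conditions

Two summaries **cross** if their index sets intersect and neither contains the other. An example is a continuous baseline score used together with the current biomarker at two visits.

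Let $\mathcal M_\beta$ consist of the following laws. Treatments are fair coin flips. The only covariates are the scores, which are uniform and independent of the treatments. The outcome is Bernoulli with a $\beta$-Hölder mean $q_{\bar A}(X)\in[1/4,3/4]$. These laws satisfy (C) and (V).

**Theorem 5.** *Suppose that either*

*(a) two summaries cross, and $0<\beta<\infty$ is arbitrary; or*

*(b) $0<\beta<s/2$, and the summaries are arbitrary.*

*Let $\hat\psi_n(c)$ be any sequence of estimators, jointly measurable in the data and $c$. Then there is a law in $\mathcal M_\beta$, and a set of costs of positive Lebesgue measure, for which $\sqrt n\{\hat\psi_n(c)-\psi(c)\}$ is not bounded in probability.*

The proof is in the Appendix. Under crossing, the tie in Section 2.1 can be broken separately at every value of the shared score. No choice among finitely many costs removes these ties.

### 7.1 The two time-point case

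**Theorem 6.** *Let $K=2$, let treatments be assigned by fair coin flips, and let $\beta\ne s/2$. Consider all laws satisfying (C) and (V) with $\beta$-Hölder $p_a$ and $q_a$. There is an estimator of $\psi(c)$ that, for each such law, is root-$n$ consistent at almost every cost, if and only if $\beta>s/2$ and the summaries do not cross.*

**Proof.** By Corollary 1 and Theorem 5, only the case $S_2\subsetneq S_1$ with $\beta>s/2$ remains. Fix a regular $c$. We first show that
$$\rho(d,d')\le C\sqrt\varepsilon,\qquad\varepsilon=R(d)+R(d').\tag{15}$$

Suppose that two rules $e,e'$ arise from $d,d'$ by exchanging their assigned sequences on some set of $x$. Their regrets sum to $\varepsilon$. Hence $|\mu_a(e)-\mu_a(d)|\le2M\sqrt\varepsilon$ by (4).

Write $v=x_{S_2}$. Fix $a$, and exchange both stages on the set where $d_2'(a_1,v)\ne a_2$. There $d'$ never assigns $a$. So the part of this set where $d$ assigns $a$ has measure at most $C\sqrt\varepsilon$. The same holds with $d$ and $d'$ interchanged.

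At any remaining point of disagreement, the first treatments differ and $d_2(\cdot,v)=d_2'(\cdot,v)$. Among these points, take those with $a^d(x)=a$, and exchange only $d_1$ and $d_1'$ there. This exchanges the assigned sequences, so this set also has measure at most $C\sqrt\varepsilon$. Summing over $a$ proves (15).

Since $S=S_1$, the method of Section 5.4 estimates every $w_a$ with uniform error $\delta_n=o(n^{-1/4})$, outside an event of probability $O(1/n)$. Let $d_n$ maximize the plug-in value. It is found by comparing, for each $v$, the four possible maps $d_2(\cdot,v)$, with $a_1$ optimized pointwise. For every $d'$,
$$R(d_n)\le R(d')+C\delta_n\rho(d_n,d').$$
Apply (15) and let $R(d')\to0$, which gives $R(d_n)\le C\delta_n^2$. Theorem 4 now applies. □

## 8 Concluding remarks

Nesting and the Markov assumption make the $V$-optimal rule easy to describe, but root-$n$ inference for its value needs neither. Under (C) and (N), and at almost every cost, it suffices to estimate regressions on single summaries slightly faster than $n^{-1/4}$. The dependence between stages adds only a finite-dimensional search, which costs $o(n^{-1/2})$ in regret.

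The results have limits. They are pointwise in the law and the cost, and a prespecified cost, including zero, may be irregular. The Appendix shows that some exceptional costs are unavoidable. The constant $N_0$ can be very large, so the library is not yet a practical algorithm. We have also assumed known treatment probabilities and positive continuous densities.

Two cases remain open. One is the boundary $\beta=s/2$. The other is $K\ge3$ with no crossing, when some later summary is a proper part of an earlier one.

## Appendix

## A Proof of Theorem 5

### A.1 A lower bound at a single law

Since $|\theta|$ is not a polynomial, for every integer $r\ge1$ there are probability measures $\pi_0,\pi_1$ on $[-1,1]$ with the same first $r$ moments and with
$$\int|\theta|\,d(\pi_1-\pi_0)\ne0.$$
To obtain them, take a signed measure that annihilates the polynomials of degree at most $r$ but not $|\theta|$, and normalize its positive and negative parts.

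Consider a family of laws in $\mathcal M_\beta$ of the form
$$q_a=q_a^0+\chi_a\sum_{k\ge1}\sum_{i\le J_k}\delta_k\theta_{ki}b_{ki},\qquad\theta_{ki}\in[-1,1].$$
Here $|\chi_a|\le1$ and $0\le b_{ki}\le1$. Each $b_{ki}$ is supported on a cell of measure $u_k$, and all cells are disjoint. Suppose that, for almost every $c$ under a probability measure $\Pi$,
$$\psi(c)=\psi^0(c)+\sum_{k,i}h_{ki}(\theta_{ki},c),\qquad|h_{ki}|\le u_k\delta_k .$$
Define $\gamma_k(c)=|\sum_i\int h_{ki}(\theta,c)\,d(\pi_1-\pi_0)(\theta)|$.

**Lemma 4.** *Suppose that $n_k\to\infty$ and $t_k\to\infty$, and put $\lambda_k=16n_ku_k\delta_k^2$. Assume*
$$J_k\lambda_k^{(r+1)/2}\to0,\qquad\liminf_k\Pi\{c:\sqrt{n_k}\gamma_k(c)\ge t_k\}>0.$$
*Then every estimator sequence fails to be root-$n$ consistent at some law of the family, on a set of costs of positive $\Pi$-measure.*

**Proof.** Draw independent fair bits $\omega_k$. Given these, draw the $\theta_{ki}$ independently from $\pi_{\omega_k}$. Fix $k$ and condition on all $\theta_{k'i}$ with $k'\ne k$. We compare the laws of a sample of size $n_k$ under $\omega_k=0$ and $\omega_k=1$.

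Given the scores and treatments, outcomes in different cells are independent under each hypothesis. Consider a cell of generation $k$ containing $n'$ observations. Its likelihood ratio relative to $\theta=0$ is $\prod_l(1+\theta\delta_kZ_l)$. Under $\theta=0$, the $Z_l$ are independent, centered and bounded by 4, so their products over distinct subsets are orthogonal. By moment matching, the squared $L^2$ distance between the two mixture likelihood ratios is at most
$$4\sum_{m>r}\binom{n'}m(16\delta_k^2)^m .$$
Since $E\binom{n'}m\le(n_ku_k)^m/m!$ and $\lambda_k\to0$, each cell contributes $O(\lambda_k^{(r+1)/2})$ to the total variation distance. Summing over the $J_k$ cells, this distance tends to zero.

Under either hypothesis, the conditional variance of $\psi(c)$ is at most $J_ku_k^2\delta_k^2\le\lambda_k/n_k$. The two conditional means differ by $\gamma_k(c)$. If $\sqrt{n_k}\gamma_k(c)\ge t_k$, then $\psi(c)$ is within $\gamma_k(c)/4$ of its conditional mean with probability tending to one, uniformly in such $c$. On that event, an estimate with error less than $\gamma_k(c)/4$ identifies $\omega_k$. So the error is at least $\gamma_k(c)/4$ with probability at least $1/2-o(1)$.

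Let
$$e_k(P,c)=P\{\sqrt{n_k}\,|\hat\psi_{n_k}(c)-\psi(c)|\ge t_k/4\}.$$
We have shown that the average of $e_k$, over the prior and $\Pi$, has positive lower limit. If the conclusion failed, then for every $P$ in the family we would have $e_k(P,c)\to0$ for $\Pi$-almost every $c$. Dominated convergence gives a contradiction. □

Below, $b$ is a nonzero smooth function with values in $[0,1]$ and support inside the open unit cube. The $b_{ki}$ are its copies rescaled to the cells.

In both constructions only one or two stages affect the outcome. We give every sequence that treats at any other stage a cost in $(2,3)$, and all remaining sequences a cost in $(0,1)$. Setting the other stages to "never treat" then cannot lower the net outcome at any $x$. We may therefore ignore those stages.

### A.2 Crossing summaries

Let stages $i<j$ cross. Choose a score $v$ that both use, a score $y$ used by $i$ but not $j$, and a score $z$ used by $j$ but not $i$. Rescale $y$ and $z$ to $[-1,1]$. Use the regression (2) for the treatments $(a_i,a_j)$, with $\theta$ replaced by a function $\tau(v)$. Let the four relevant costs lie in $(0,1/128)$, and let $\Pi$ be uniform on the resulting box.

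We have
$$\psi(c)=\int_0^1\Phi(\tau(v),c)\,dv.$$
For the upper bound, condition on all scores other than $y$ and $z$. For the lower bound, let both stages use a nearly optimal rule for a rounded value of $\tau(v)$.

By convexity, evenness and (3),
$$\Phi(\theta,c)=\Phi(0,c)+\sigma(c)|\theta|+o(|\theta|),\qquad\sigma(c)\ge1/8.$$
Divide $(2^{-k},2^{-k+1})$ into $J_k=2^{k^2-k}$ cells of length $u_k=2^{-k^2}$. Put $\delta_k=u_k^\beta/8$ and $\tau=\sum_{k,l}\delta_k\theta_{kl}b_{kl}$. These laws belong to $\mathcal M_\beta$, and for each $c$,
$$\frac{\gamma_k(c)}{2^{-k}\delta_k}\to\sigma(c)\Big(\int b\Big)\Big|\int|\theta|\,d(\pi_1-\pi_0)\Big|>0.$$

Take $n_k=\lfloor u_k^{-2\beta-1/2}\rfloor$ and $r=4$. Then $\lambda_k=O(u_k^{1/2})$, so $J_k\lambda_k^{5/2}\to0$. Also $\sqrt{n_k}\,2^{-k}\delta_k\asymp2^{k^2/4-k}\to\infty$. Lemma 4 proves (a).

The same cells show that exceptional costs cannot be avoided, for any summaries and any finite $\beta$. Take $q_a=1/2+a_1\tau(v)$ with $v$ a component of $V(1)$, and let $\Pi$ be the point mass at $c=0$. Then $\psi(0)=1/2+\int\tau_+$, and Lemma 4 applies again.

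### A.3 Smoothness below $s/2$

Choose $j$ with $|S_j|=s$. Write $v=x_{S_j}$ and take $q_a=1/2+a_j\tau(v)$. Let the two relevant costs be $c_0\in(0,1/2)$ and $c_0+t$, with $t\in(0,1/8)$. Let $\Pi$ be uniform on the resulting open set. Then
$$\psi(c)=\tfrac12-c_0+\int(\tau(v)-t)_+\,dv .$$
We construct a smooth baseline function with flat pieces at closely spaced heights.

Since $2\beta<s$, we can choose an integer $p$ so large that $\ell=\lfloor\beta(p+1)\rfloor+1$ satisfies
$$\ell+1\le ps,\qquad2\ell+2s+4\le(p+1)s.\tag{16}$$

Call the unit cube live, of generation 0. Split each live cube into $2^{ps}$ equal subcubes. Its children are the concentric cubes having half the side length of these subcubes. Give each child a digit in $\{0,\dots,2^\ell-1\}$ and a status, live or final. Do this so that all pairs of digit and status occur equally often among the children of each cube.

For each child, take a rescaled smooth cutoff that equals 1 on the child and is supported inside its subcube. Multiply it by the child's digit and by $\Delta_k=2^{-\ell k}/8$, where $k$ is the generation. Let $\tau_0$ be the sum of all these functions. Generation $k$ contributes Hölder norm $O(2^{-\ell k+\beta(p+1)k})$. This is summable, so $\tau_0$ is $\beta$-Hölder.

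There are $J_k=2^{(ps-1)k}$ final cubes of generation $k$, each of volume $u_k=2^{-(p+1)sk}$. On each of them $\tau_0$ is a constant $m\Delta_k$, with $0\le m<2^{\ell k}$, and every $m$ occurs equally often. Use the final cubes as cells, with $\delta_k=\Delta_k/2$, and put
$$\tau=\tau_0+\sum_{k,i}\delta_k\theta_{ki}b_{ki}.$$
These laws belong to $\mathcal M_\beta$.

Define
$$\Lambda(y)=\iint(\theta b(v)-y)_+\,dv\,d(\pi_1-\pi_0)(\theta).$$
This function is continuous. Because the first moments agree, it vanishes for $|y|\ge1$, and $\Lambda(0)\ne0$. We have
$$\gamma_k(c)=J_k2^{-\ell k}u_k\delta_k\,\Big|\sum_m\Lambda\big((t-m\Delta_k)/\delta_k\big)\Big|,$$
and at most one term in the sum is nonzero. Hence, on a proportion of the values of $t$ that is bounded away from zero, $\gamma_k(c)$ is at least a constant multiple of $2^{-(2\ell+s+1)k}$.

Take $n_k=2^{(4\ell+2s+3)k}$. On these sets $\sqrt{n_k}\gamma_k(c)$ is at least a constant multiple of $2^{k/2}$. By (16), $\lambda_k=O(2^{-k})$. With $r=2ps$ we obtain $J_k\lambda_k^{(r+1)/2}\to0$, and Lemma 4 proves (b). □
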